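# A SHORT PROOF OF THE LEAST-ELEMENT THEOREM FOR HIDDEN Z-MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang proved that if a linear complementarity problem with a hidden Z-matrix is feasible, then after a linear change of variables its feasible set has a least element, and this element solves the problem. This note (1) proves their theorem using only the fact that a continuous function attains its minimum on a nonempty compact set, and (2) obtains from the same argument the Minkowski matrix on which their proof was based.

## 1. INTRODUCTION

A least element of a polyhedron minimizes every linear form with positive coefficients. A complementarity problem solved by such an element can therefore be solved by linear programming. Cottle and Pang [2] showed that this accounts for the problems which Mangasarian [7] had reduced to linear programs by duality. The matrices concerned form the class $\mathcal C$ of [2] and are now called *hidden Z-matrices* [9].

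The proof in [2] begins with a structure theorem, which extracts a Minkowski matrix from the data. That matrix is used to show that the change of variables is invertible and that the transformed feasible set is bounded below. Two further arguments then give the least element and its complementarity. The proof of the structure theorem has since been shortened (see [3, Section 3.11] and [6, Lemma 3.11]), but it still depends on basic feasible solutions and on the theory of Minkowski matrices.

Our first aim is to show that the least-element theorem needs no structure theorem. Mangasarian's hypothesis directly gives a *minimal* element, and one chain of inequalities shows that this element is both least and complementary. Our second aim is to recover the structure theorem from this fact. A single lemma, applied with three different constant terms, yields the invertibility of the change of variables, the solution of the complementarity problem, and the Minkowski matrix.

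Section 2 sets the notation and recalls the results of [2]. Section 3 contains the proofs. Section 4 compares them with the earlier ones and identifies the borrowed ideas.

## 2. BACKGROUND

### 2.1 Notation and preliminaries

Matrices are real and $n\times n$, and $e$ is the vector of ones. Inequalities, weak or strict, are componentwise. The componentwise minimum and maximum of two vectors are written $u\wedge v$ and $u\vee v$. A map $T:R^n\to R^n$ is *isotone* if $u\le v$ implies $T(u)\le T(v)$. An element $\bar v$ of $V\subseteq R^n$ is *minimal* if no other $v\in V$ satisfies $v\le\bar v$. It is *least* if $\bar v\le v$ for all $v\in V$.

The linear complementarity problem $(q,M)$ has the feasible set

$$\mathrm{FEA}(q,M)=\{x\in R^n:\ x\ge0,\ q+Mx\ge0\}.$$

The problem is *feasible* if this set is nonempty, and a *solution* is a point of the set with $x^T(q+Mx)=0$. The linear program $(p,q,M)$ minimizes $p^Tx$ over $\mathrm{FEA}(q,M)$.

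A *Z-matrix* has no positive entry off the diagonal. A *K-matrix*, or *Minkowski matrix*, is a Z-matrix whose principal minors are all positive. The following classical characterization plays no part in the proof of the main theorem. We use it only in Theorem 3.3 and Remark 2.

**Proposition 2.1** (Fiedler and Pták [5]). *For a Z-matrix $W$, the following are equivalent:*

(i) *$W$ is a K-matrix;*

(ii) *$Wd>0$ for some $d\ge0$;*

(iii) *$W$ is nonsingular and $W^{-1}\ge0$.*

### 2.2 Cottle and Pang's results

A matrix $M$ is a hidden Z-matrix if there are Z-matrices $X$ and $Y$ such that

$$MX=Y, \tag{2.1}$$

$$c^T:=r^TX+s^TY>0\quad\text{for some } r,s\ge0. \tag{2.2}$$

Nonsingularity of $X$ is not part of the definition. Mangasarian [7] proved that, under these conditions, a feasible problem $(q,M)$ is solved by the linear program $(r+M^Ts,q,M)$.

The main theorem of Cottle and Pang [2, Theorem 3.11] has the same hypotheses. It says that some linear bijection carries $\mathrm{FEA}(q,M)$ onto a polyhedron with a least element, and that the preimage of this element solves $(q,M)$. Their proof identifies the bijection as $X^{-1}$ and shows that any $p$ with $p^TX>0$ can serve as the objective vector. Theorem 3.2 below includes all of these assertions.

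Their structure theorem [2, Lemma 3.8 and Theorem 3.9] concerns the *complementary matrices* $W_\alpha$, where $\alpha\subseteq\{1,\dots,n\}$. Row $i$ of $W_\alpha$ is row $i$ of $X$ if $i\in\alpha$, and row $i$ of $Y$ otherwise. Apart from notation, that result is Theorem 3.3 below.

## 3. LEAST ELEMENTS FROM MINIMAL ELEMENTS

Everything rests on the following lemma, in which $M$ does not appear.

**Lemma 3.1.** *Let $X$ and $Y$ be Z-matrices satisfying (2.2), and let $a,b\in R^n$. If*

$$V(a,b)=\{v\in R^n:\ a+Xv\ge0,\ b+Yv\ge0\}$$

*is nonempty, then it has a least element $\bar v$, and*

$$(a+X\bar v)\wedge(b+Y\bar v)=0. \tag{3.1}$$

*Proof:* Write $V=V(a,b)$ and fix $v^0\in V$. On $V$ we have $c^Tv\ge-r^Ta-s^Tb$. Hence every point of the nonempty closed set $S=\{v\in V: v\le v^0\}$ satisfies

$$v^0-v\ge0,\qquad c^T(v^0-v)\le c^Tv^0+r^Ta+s^Tb .$$

Since $c>0$, the set $S$ is compact. Let $\bar v$ minimize $c^Tv$ on $S$. Then $\bar v$ is minimal in $V$, because any other point of $V$ below it would lie in $S$ and have a smaller value.

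As $X$ and $Y$ are Z-matrices, we can choose $\varepsilon>0$ with $I-\varepsilon X\ge0$ and $I-\varepsilon Y\ge0$. Define

$$\begin{aligned}T(v)&=v-\varepsilon\,[(a+Xv)\wedge(b+Yv)]\\&=[(I-\varepsilon X)v-\varepsilon a]\vee[(I-\varepsilon Y)v-\varepsilon b].\end{aligned}$$

The first line shows that $V=\{v: T(v)\le v\}$, and the second shows that $T$ is isotone.

Take any $v\in V$ and put $w=v\wedge\bar v$. Then

$$T(w)\ \le\ T(v)\wedge T(\bar v)\ \le\ w\ \le\ \bar v. \tag{3.2}$$

Applying $T$ to $T(w)\le w$ shows that $T(w)\in V$. By the minimality of $\bar v$, equality holds throughout (3.2). Thus $w=\bar v$, which says that $\bar v\le v$, and $T(\bar v)=\bar v$, which is (3.1). ∎

The main theorem follows from the choices $(a,b)=(0,0)$ and $(a,b)=(0,q)$.

**Theorem 3.2** (Cottle and Pang). *Let $X$ and $Y$ be Z-matrices satisfying (2.1) and (2.2). Then $X$ is nonsingular. If, in addition, $(q,M)$ is feasible, then:*

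(i) *the linear bijection $x\mapsto X^{-1}x$ carries $\mathrm{FEA}(q,M)$ onto the polyhedron $V(0,q)$, which has a least element $\bar v$;*

(ii) *$\bar x=X\bar v$ solves $(q,M)$;*

(iii) *$\bar x$ is the unique solution of the linear program $(p,q,M)$ whenever $p^TX>0$, and in particular for $p=r+M^Ts$.*

*Proof:* The set $V(0,0)$ contains the null space of $X$, since $Y=MX$. By Lemma 3.1 it has a least element. A subspace that is bounded below is $\{0\}$, so $X$ is nonsingular.

For $x=Xv$ we have $q+Mx=q+Yv$. Thus $X^{-1}$ carries $\mathrm{FEA}(q,M)$ onto $V(0,q)$, and Lemma 3.1 gives (i). Equation (3.1) now reads $\bar x\wedge(q+M\bar x)=0$, which is (ii).

If $p^TX>0$ and $x=Xv$ is feasible, then $p^Tx-p^T\bar x=(p^TX)(v-\bar v)\ge0$, with equality only for $v=\bar v$. Finally, $(r+M^Ts)^TX=c^T>0$. This proves (iii). ∎

The proof of the main theorem is now complete. A third choice, $(a,b)=(e,e)$, gives the structure theorem.

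**Theorem 3.3** (Cottle and Pang). *Two Z-matrices $X$ and $Y$ satisfy (2.2) if and only if some complementary matrix $W_\alpha$ is a K-matrix. If they do, and (2.1) also holds, then $X$ is nonsingular.*

*Proof:* Assume (2.2). Since $0\in V(e,e)$, Lemma 3.1 gives a least element of the form $-d$ with $d\ge0$, and (3.1) becomes

$$Xd\vee Yd=e .$$

Let $\alpha=\{i:(Xd)_i=1\}$. Then $W_\alpha$ is a Z-matrix with $W_\alpha d=e$, so it is a K-matrix by Proposition 2.1.

Conversely, if $W_\alpha$ is a K-matrix, then so is its transpose, and Proposition 2.1 gives $y\ge0$ with $y^TW_\alpha>0$. Let $r$ agree with $y$ on $\alpha$ and vanish elsewhere, and put $s=y-r$. Then $r,s\ge0$ and $r^TX+s^TY=y^TW_\alpha>0$.

The last assertion is contained in Theorem 3.2. ∎

**Remark 1.** In Lemma 3.1, condition (2.2) served only to produce a minimal element. If $V(a,b)$ is instead assumed to be nonempty and bounded below, then $S$ is again compact, and minimizing $e^Tv$ on it produces one. The same proof therefore gives [2, Lemma 3.10].

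**Remark 2.** Cottle and Pang also observed that, under (2.1) and (2.2), every $p$ with $p^TX>0$ has Mangasarian's form. To see this, take $W_\alpha$ from Theorem 3.3 and put $y^T=p^TXW_\alpha^{-1}$. Then $y\ge0$ by Proposition 2.1. Splitting $y=r'+s'$ as in the proof above gives $r'^TX+s'^TY=p^TX>0$. Since $Y=MX$ and $X$ is nonsingular, $p=r'+M^Ts'$.

## 4. COMPARISON WITH EARLIER PROOFS

The original proof [2] uses a theorem of Dantzig on Leontief matrices, the Fiedler–Pták characterizations, Crabtree's theorem on Schur complements, and Schur's determinant formula. The shortest earlier route to Theorem 3.2 that we know avoids the Schur complements. It combines the proof of the structure theorem in Klaus [6, Lemma 3.11], where the block version of that theorem is credited to Mohan and Neogy [8], with the rest of the argument in [2]; compare [3, Section 3.11]. It has five steps.

1. Take a basic feasible solution of $X^Tr+Y^Ts=c$, $r,s\ge0$, and use the sign pattern to show that its basis is complementary.
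2. Apply Proposition 2.1 to see that the basis is a K-matrix and has a nonnegative inverse.
3. Conclude that $X$ is nonsingular and that $V(0,q)$ is bounded below.
4. Check row by row that $V(0,q)$ is closed under $\wedge$, and minimize a positive linear form to obtain the least element.
5. Perturb one coordinate of the least element to prove complementarity.

In Section 3, steps 1 and 2 disappear, together with the theorems they invoke. The vector lower bound in step 3 is replaced by the scalar bound $c^Tv\ge-r^Ta-s^Tb$, which is a weighted sum of the constraints. Nonsingularity becomes a consequence of the least-element property. Steps 4 and 5 merge into the chain (3.2).

Mangasarian's argument [7] (see also [6, Proposition 4.1]) is short as well. However, it uses linear programming duality, and it concludes only that optimal solutions are complementary. It does not establish a least element.

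Several ingredients of our proof are old. Comparing the minimizer of a positive form with a componentwise minimum is the device of [2, Lemma 3.10], and belongs to the least-element theory of Cottle and Veinott [4]. Applying an isotone map to $T(w)\le w$ is the central step in the Knaster–Tarski fixed point theorem [10]. The map $T$ has the form of a Bellman operator of dynamic programming, although it need not be a contraction; see [6] for the relation between hidden Z-matrices and Markov decision processes. The treatment of complementarity as a lattice equation such as (3.1) is developed by Borwein and Dempster [1]. The observation that $Xv=0$ implies $Yv=0$ is also used in [6].

What we have not found in earlier work is the order of deduction: the least element is obtained directly from (2.2), and the nonsingularity of $X$ and the complementary K-matrix are then read off from $V(0,0)$ and $V(e,e)$.
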